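\documentclass[screen,acmsmall,nonacm]{acmart}

\usepackage{cleveref}
\usepackage{xspace}
\usepackage{booktabs}

\newcommand{\ARH}{\textsc{Anonymous Refugees Housing}\xspace}
\newcommand{\ARHshort}{\textsf{ARH}\xspace}
\newcommand{\TRH}{\textsc{Typed Refugees Housing}\xspace}
\newcommand{\TRHshort}{\textsf{TRH}\xspace}
\newcommand{\CS}{\textsc{Cubic Subgraph}\xspace}
\newcommand{\MCC}{\textsc{Multicolored Clique}\xspace}
\newcommand{\Oh}[1]{{\mathcal{O}(#1)}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Refugee Housing with Two Neighbors per House and Gaps of Length One: A Nearly Logarithmic Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In anonymous refugee housing, exactly $m$ refugees must be placed in the empty houses of a graph so that every inhabitant approves the number of refugees living next door. Knop and Schierreich showed that the problem is \textsf{W[2]}-hard with respect to~$m$ and solved it by brute force in $n^{\Oh{m}}$ time. We ask which restrictions of the preferences and of the topology allow a smaller exponent.

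Our main result concerns instances in which every house has at most two neighboring inhabitants and every approval set has gaps of length at most one. This is the general factor problem of Lov\'asz and Cornu\'ejols with a prescribed number of edges. We solve it deterministically in $m^{\Oh{m}}\cdot n^{\Oh{\log m\log\log m}}$ time, even with arbitrary house costs. The problem is nevertheless \textsf{W[1]}-hard, and an exponent $o(\log m/\log\log m)$ would give an $f(k)\cdot n^{o(k)}$-time algorithm for finding $k$-cliques. If the refugees have preferences over houses and form types of sizes $m_1,\ldots,m_q$, the exponent becomes $\Oh{\lambda\log(\lambda+1)}$, where $\lambda=\sum_j\log(m_j+1)$.

This is the middle case of a trichotomy. With at most $d\geq2$ neighbors per house, for fixed~$d$, the problem is fixed-parameter tractable if there are no gaps. For all remaining bounds on~$d$ and on the gaps, the exponent must be linear in~$m$, unless partitioned subgraph isomorphism with cubic $k$-edge patterns can be solved in $f(k)\cdot n^{o(k)}$ time.
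\end{abstract}

\maketitle

\section{Introduction}

A resettlement program decides how many displaced people each town receives. The town must then choose the houses in which they will live, and the success of this choice depends on the neighbors. Knop and Schierreich~\cite{KnopS2023} modeled this local step on a graph, called the topology. Some of its vertices are occupied by inhabitants, and the others are empty houses. In their basic problem, \ARH (\ARHshort), each inhabitant lists the numbers of adjacent refugees that he or she approves. The task is to house all $m$ refugees and respect every list.

The problem is hard. It is \textsf{W[2]}-hard with respect to~$m$ even if every list is an interval, and the known algorithm for this parameter tries all $n^{\Oh{m}}$ housings~\cite{KnopS2023}. Knop and Schierreich therefore proposed to study restricted preferences, as well as the quality of the resulting housing.

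Two restrictions suggest themselves. First, a house has only a few neighbors. Second, a list may skip a value without skipping many values in a row. For example, an inhabitant who approves $\{0,2,3\}$ accepts up to three newcomers, but does not want one of them to live in the street alone.

Suppose that each house has at most two neighbors and that no list skips two consecutive values. Then the houses are the edges of a multigraph on the inhabitants, and a respecting housing is a \emph{general factor} of this multigraph. A smallest and a largest such factor can be found in polynomial time~\cite{Cornuejols1988,DudyczP2017}. A town, however, does not choose~$m$. It needs a factor with \emph{exactly} $m$ edges, and the optimization algorithms do not say whether one exists. We show that this requirement leads to an unusual complexity: the exponent of~$n$ has to grow with~$m$, unless $\textsf{FPT}=\textsf{W[1]}$, but a nearly logarithmic growth suffices.

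\subsection{Our Contribution}

The \emph{house degree} of an instance is the largest number of inhabitants adjacent to one house. A set of integers has \emph{gaps of length at most~$g$} if its consecutive elements differ by at most $g+1$. We classify \ARHshort according to these two quantities; see \Cref{tab:results}.

\begin{table}[tb]
\caption{The exponent of~$n$ in running times of the form $f(m)\cdot n^{(\cdot)}$ for \ARHshort. The lower bounds assume that \CS (see \Cref{sec:prelim}) has no $f(k)\cdot n^{o(k)}$-time algorithm. The upper bound $\Oh{m}$ of~\cite{KnopS2023} holds in every cell.}
\label{tab:results}
\centering
\begin{tabular}{lccc}
\toprule
house degree & no gaps & gaps of length $\leq1$ & gaps of length $\leq g$, $g\geq 2$\\
\midrule
$2$ & $\Oh{1}$ & $\Oh{\log m\log\log m}$, not $o(\log m)$ & not $o(m)$\\
 & Thm.~\ref{thm:intervals} & Thms.~\ref{thm:main} and~\ref{thm:lower} & Thm.~\ref{thm:linear}\\
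\midrule
fixed $d\geq3$ & $\Oh{1}$ & not $o(m)$ & not $o(m)$\\
 & Thm.~\ref{thm:intervals} & Thm.~\ref{thm:linear} & Thm.~\ref{thm:linear}\\
\bottomrule
\end{tabular}
\end{table}

Our main result, \Cref{thm:main}, is a deterministic algorithm for house degree two and gaps of length at most one. It runs in
\[
  m^{\Oh{m}}\cdot n^{\Oh{\log m\log\log m}}
\]
time and finds a housing of minimum cost. We are not aware of an earlier algorithm with exponent $o(m)$ for this case, or for general factors with exactly $m$ edges.

The algorithm also allows the refugees to have preferences over houses. If they form types of sizes $m_1,\ldots,m_q$, then the exponent is $\Oh{\lambda\log(\lambda+1)}$, where $\lambda=\sum_j\log(m_j+1)$. This quantity ranges from $\log(m+1)$ for indistinguishable refugees to~$m$ for pairwise different ones. For \emph{every} choice of type sizes, the problem encodes subgraph isomorphism with any cubic pattern of at most $\lambda/4$ edges (\Cref{thm:lower}). A second reduction starts from the clique problem (\Cref{thm:clique}).

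The algorithm does not rest on the existence of a solution of small tree-width. The only solution may well be a cubic expander with $m$ edges. Instead, we take a solution apart into subgraphs of small tree-width, each of which is acceptable on its own. These subgraphs may overlap and may miss some edges, but their sizes add up correctly. If each of them has many disjoint copies in the topology, then we assemble a new solution from such copies. Otherwise, a small set of inhabitants meets the original solution, and we branch on it. The logarithm comes from the pigeonhole principle: among more than $\log(m+1)$ disjoint local modifications, some cancel each other in size.

Two questions remain open. Our bounds for the middle case differ by a factor of $\log\log m$. Moreover, because of the factor $m^{\Oh{m}}$, our algorithm does not settle whether this case is \textsf{NP}-hard.

\subsection{Related Work}

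The allocation of refugees to localities is usually treated as a matching problem with multidimensional capacities~\cite{AzizCGS2018,ChenSS2024}. The model of housing within one locality is due to Knop and Schierreich~\cite{KnopS2023}. Schierreich~\cite{Schierreich2023} studied lists that are given by an upper bound, and Deligkas et al.~\cite{DeligkasESV2026} studied the stability of placements of agents who care about the number of their neighbors.

General factors were introduced by Lov\'asz~\cite{Lovasz1972}. For gaps of length at most one, Cornu\'ejols~\cite{Cornuejols1988} decided their existence in polynomial time, and Dudycz and Paluch~\cite{DudyczP2017} solved the optimization problem; see also~\cite{Kobayashi2022,Strongly2027}. If the consecutive elements of each list differ always by one or always by two, then the problem reduces to perfect matching. In that case, a factor of prescribed size can be found in randomized polynomial time~\cite{MulmuleyVV1987}. No such matching gadget exists for any other list with gaps of length at most one~\cite{ShaoZ2023}, for instance for $\{0,2,3\}$. Parameterized algorithms for general factors are known for the tree-width of the host graph~\cite{MarxSS2021} and for certain bipartite graphs with one small side~\cite{GutinKSSY2011}.

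Problems that ask for a small subgraph, or a small edit set, under degree constraints are often \textsf{W[1]}-hard~\cite{AminiSS2012,MathiesonS2012}. Marx~\cite{Marx2005} classified the fixed-parameter tractability of Boolean constraint satisfaction with a prescribed number of true variables, for finite languages and without a bound on the occurrences of a variable. The outer cases of our trichotomy use arguments that are standard in this line of work. We include them to locate the middle case.

Our algorithm combines several known ideas. Branching on a maximal packing is called greedy localization~\cite{DehneFRS2004}, and subgraphs of small tree-width are found by color-coding~\cite{AlonYZ1995}. Exchanging two sets with equal sums is the argument by which Eisenbrand and Shmonin~\cite{EisenbrandS2006} bound the support of integer solutions. The cycles on which we perform the exchange come from theorems of Thomassen~\cite{Thomassen1988} and of Cames van Batenburg et al.~\cite{CamesHJR2019}.

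\section{Preliminaries}\label{sec:prelim}

We write $[i]=\{1,\ldots,i\}$ and $[i]_0=[i]\cup\{0\}$. Logarithms are binary, and $\one_X$ is the characteristic vector of a set~$X$.

\subsection{Graph Theory}

The tree-width of a graph~$Q$ is denoted by $\tw(Q)$. It does not increase when we pass to a minor, it drops by at most one when we delete a vertex, and it equals~$r$ for the $r\times r$ grid with $r\geq2$. We need three further results. The second is Thomassen's result on subdivided walls combined with the first.

\begin{theorem}[\cite{RobertsonS1986}]\label{thm:RS}
For every planar graph~$W$, the graphs without a $W$-minor have bounded tree-width.
\end{theorem}

\begin{theorem}[\cite{Thomassen1988}]\label{thm:Thomassen}
For every positive integer~$p$, there is an integer~$r$ such that every graph of tree-width at least~$r$ has a cycle whose length is divisible by~$p$.
\end{theorem}

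\begin{theorem}[\cite{CamesHJR2019}]\label{thm:EP}
For every planar graph~$W$, there is a constant~$c_W$ such that the following holds for every graph~$Q$ and every $t\geq1$. Either $Q$ has $t$ vertex-disjoint subgraphs, each with a $W$-minor, or there is a set~$X$ of at most $c_W\,t\log(t+1)$ vertices such that $Q-X$ has no $W$-minor.
\end{theorem}

\subsection{Refugee Housing}

An instance consists of a simple graph (the \emph{topology}), a set~$I$ of \emph{inhabitants} who occupy distinct vertices, and a set~$R$ of $m\geq1$ \emph{refugees}. The unoccupied vertices are the \emph{houses}. For a house~$v$, let $N(v)\subseteq I$ be the set of adjacent inhabitants. The house degree is $\max_v|N(v)|$.

Each inhabitant~$h$ has an \emph{approval set} $A_h$ of non-negative integers. We call~$h$ \emph{demanding} if $0\notin A_h$. In our constructions, approved numbers that exceed the degree of an inhabitant are silently dropped. A \emph{housing} is an injective map~$\pi$ from the refugees to the houses. It is \emph{inhabitant-respecting} if
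\[
  |\{r\in R\mid h\in N(\pi(r))\}|\in A_h\qquad\text{for every } h\in I.
\]
The \ARHshort problem asks whether such a housing exists.

We work with an extension that we call \TRH (\TRHshort). The refugees are partitioned into \emph{types} of sizes $m_1,\ldots,m_q\geq1$. Placing a refugee of type~$j$ in a house~$v$ costs $c_j(v)\in\mathbb{Z}\cup\{\infty\}$, where an infinite cost means that this type does not accept the house. The inhabitants still only count their neighbors. A \emph{solution} is an inhabitant-respecting housing of finite total cost. The task is to find a cheapest solution or to report that there is none. Thus \ARHshort is the case of one type and zero costs. Throughout, $n$ is the length of the input and
\[
  \lambda=\sum_{j\in[q]}\log(m_j+1).
\]
Note that $1\leq\lambda\leq m$.

\subsection{Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} with respect to a parameter~$k$ if it can be solved in $f(k)\cdot n^{\Oh{1}}$ time. Here and below, $f$ stands for an arbitrary computable function.

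Our reductions start from the following problem. We are given a graph~$P$ and a graph~$\Gamma$ whose vertices are partitioned into classes $V_i$, $i\in V(P)$. We ask for vertices $v_i\in V_i$ such that $v_iv_j\in E(\Gamma)$ whenever $ij\in E(P)$. We may assume that $\Gamma$ has an edge between $V_i$ and~$V_j$ if and only if $ij\in E(P)$. If $P$ is the complete graph on $k$ vertices, this is the \textsf{W[1]}-complete \MCC problem. If $P$ is a cubic graph with $k$ edges, we call the problem \CS. No $f(k)\cdot n^{o(k)}$-time algorithm is known for either problem; see Marx~\cite{Marx2010} for the sparse case.

Lower bounds of this kind are traditionally derived from the Exponential-Time Hypothesis. Since a refutation of that hypothesis has been announced (see~\cite{JabalAmeliMNW2026}), we do not use it, and we state our lower bounds directly relative to these two problems.

\section{Bounded House Degree}\label{sec:plans}

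In this section, the house degree is at most~$d$, where $d\geq2$, and the approval sets are arbitrary. We reduce the search for a housing to a combinatorial question about its shape. That question no longer refers to the topology.

\begin{definition}
A \emph{pattern}~$H$ is a hypergraph with $m$ edges and no isolated vertices. Every edge has at most $d$ vertices, and empty and parallel edges are allowed. Each edge has a type, and exactly $m_j$ edges have type~$j$. Each vertex~$u$ carries a set $B_u\subseteq[\deg_H(u)]_0$ that contains $\deg_H(u)$.
\end{definition}

Every solution~$\pi$ has a pattern~$H_\pi$. Its vertices are the inhabitants who have a refugee as a neighbor. Each refugee~$r$ contributes the edge $N(\pi(r))$, whose type is that of~$r$, and we set $B_h=A_h\cap[\deg_{H_\pi}(h)]_0$.

For a set~$C$ of edges of a pattern~$H$, let $V(C)$ be the set of vertices that they cover, and let $\deg_C(u)$ be the number of edges of~$C$ that contain~$u$. An \emph{anchor set} is a set $K\subseteq V(H)$ such that $0\in B_u$ for every $u\notin K$. It will consist of the vertices whose position in the topology is already known. An edge is \emph{inner} if it is contained in~$K$, and \emph{outer} otherwise.

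\begin{definition}\label{def:plan}
Let $K$ be an anchor set of~$H$. A \emph{piece} is a non-empty set~$C$ of outer edges such that $\deg_C(u)\in B_u$ for every $u\in V(H)\setminus K$. Let $Q_C$ be the simple graph on $V(C)\setminus K$ in which two vertices are adjacent if some edge of~$C$ contains both. The \emph{width} of~$C$ is $\tw(Q_C)$.

A \emph{plan} is a list $C_1,\ldots,C_s$ of pieces, not necessarily disjoint or distinct, whose \emph{multiplicity vector} $\mu=\sum_i\one_{C_i}$ satisfies the following.
\begin{enumerate}
\item[(P1)] Every outer edge~$e$ that meets~$K$ has $\mu(e)=1$.
\item[(P2)] For every type, the sum of~$\mu(e)$ over the outer edges of this type equals the number of these edges.
\end{enumerate}
A family of plans is \emph{balanced} if the all-ones vector on the outer edges is a convex combination of their multiplicity vectors.
\end{definition}

By (P2), the sizes of the pieces of a plan sum to at most~$m$. In particular, a plan has at most $m$ pieces. The \emph{trivial plan} has a single piece, which consists of all outer edges. If there is no outer edge, the trivial plan is the empty list.

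\begin{example}\label{ex:cube}
Let $H$ be the graph of the cube, with one type, $K=\emptyset$, and $B_u=\{0,2,3\}$ for all~$u$. Its twelve edges cannot be partitioned into two or more pieces, since the three edges at a vertex would have to stay together. However, split the top face into two pairs $Z_1,Z_1'$ of opposite edges, and the bottom face into two such pairs $Z_2,Z_2'$. The eight edges outside $Z_1\cup Z_2'$ form a piece, and so do the four edges of the top face. These two pieces are a plan, which uses $Z_1'$ twice and omits~$Z_2'$. Exchanging the two faces gives a plan that uses $Z_2'$ twice and omits~$Z_1'$. The two plans form a balanced family.
\end{example}

We now describe how pieces are placed in the topology. An \emph{anchoring} is an injective map $\alpha\colon K\to I$ such that $B_u\subseteq A_{\alpha(u)}$ for all $u\in K$ and every demanding inhabitant lies in~$\alpha(K)$. Given~$\alpha$, a \emph{copy} of an edge set~$C$ is a map~$\varphi$ that sends $V(C)$ injectively to inhabitants and $C$ injectively to houses, so that
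\begin{itemize}
\item $\varphi(u)=\alpha(u)$ for $u\in V(C)\cap K$,
\item $\varphi(u)\notin\alpha(K)$ and $B_u\subseteq A_{\varphi(u)}$ for $u\in V(C)\setminus K$, and
\item $N(\varphi(e))=\{\varphi(u)\mid u\in e\}$ for $e\in C$.
\end{itemize}
A copy places a refugee of the type of~$e$ in the house $\varphi(e)$, and we require the total cost of doing so to be finite. The inhabitants $\varphi(u)$ with $u\in V(C)\setminus K$ are the \emph{private} inhabitants of the copy. Two copies are \emph{disjoint} if they have no private inhabitant in common.

\begin{lemma}\label{lem:copy}
Let $C$ be a piece of width at most~$w$, and let $X\subseteq I$. In $(dm)^{\Oh{dm}}\cdot n^{w+\Oh{1}}$ time, we can find a cheapest copy of~$C$ that has no private inhabitant in~$X$, or decide that there is none. A cheapest copy of the set of inner edges can be found in polynomial time.
\end{lemma}
\begin{proof}
Suppose first that $\varphi$ is fixed on the vertices. Group the edges into classes of parallel edges. Different classes require houses with different neighborhoods, so they do not compete for houses. For one class, the best choice of houses is a minimum-cost bipartite matching between its edges and the houses with the required neighborhood. This proves the claim about the inner edges. It also shows that the cost of a vertex map is a sum of terms, one for each class. Each term is possibly infinite and depends only on the images of the vertices of that class.

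To choose the vertex map, we use color-coding~\cite{AlonYZ1995}. Let $p=|V(C)\setminus K|\leq dm$. Compute $2^{\Oh{p}}\log n$ colorings of~$I$ with $p$ colors such that every set of $p$ inhabitants is colored injectively by one of them. For each coloring, try all $p!$ bijections between the colors and $V(C)\setminus K$. Allow a vertex~$u$ to be mapped only to inhabitants $h\notin X\cup\alpha(K)$ of its own color that satisfy $B_u\subseteq A_h$. Injectivity is now automatic. The variables of each term form a clique in~$Q_C$, so they share a bag in every tree decomposition of~$Q_C$. We find an optimal decomposition by trying all elimination orders, and we minimize the sum by the usual dynamic program with at most $n^{w+1}$ states per bag.
\end{proof}

The next theorem shows that balanced families of narrow plans are all that we need.

\begin{theorem}\label{thm:search}
Let an instance of \TRHshort of house degree at most~$d$ be given, together with a set~$\mathcal H$ of patterns that contains, up to isomorphism, the pattern of every solution. Suppose that for each $H\in\mathcal H$ and each anchor set we can compute, in $(dm)^{\Oh{dm}}$ time, a balanced family of at most $m+1$ plans whose pieces have width at most~$w$. Then the instance can be solved in $(dm)^{\Oh{dm}}\cdot n^{w+\Oh{1}}$ time.
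\end{theorem}
\begin{proof}
For every $H\in\mathcal H$, let $K=\{u\mid 0\notin B_u\}$. For every anchoring~$\alpha$ that maps $K$ bijectively onto the demanding inhabitants, we call the following procedure on $(H,K,\alpha)$.
\begin{enumerate}
\item Find a cheapest copy of the set of inner edges. If there is none, return. Otherwise, compute the balanced family of plans for $H$ and~$K$.
\item For every piece~$C$ of these plans, build a list $L_C$ of pairwise disjoint copies. Repeatedly append a cheapest copy of~$C$ that is disjoint from those already in~$L_C$. Stop when there is no such copy or when the list has $dm+1$ members. In the latter case, the list is \emph{full}.
\item For every plan $C_1,\ldots,C_s$ all of whose lists are full, choose pairwise disjoint copies $\varphi_i\in L_{C_i}$, $i\in[s]$. Record their union with the copy of the inner edges.
\item For every $u\in V(H)\setminus K$ and every inhabitant~$h$ that is private in some listed copy and satisfies $B_u\subseteq A_h$, call the procedure with $K\cup\{u\}$ and with $\alpha$ extended by $\alpha(u)=h$.
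\end{enumerate}
We output the cheapest record. If nothing was recorded, we report that there is no solution.

The choice in Step~3 can be made greedily. The copies chosen so far have at most $dm$ private inhabitants in total. Each of them is private in at most one member of the next list, and that list has $dm+1$ members.

We first check that every record is a solution. A house used by~$\varphi_i$ is the image of an outer edge, so it is adjacent to a private inhabitant of~$\varphi_i$. No house of another chosen copy, or of the copy of the inner edges, is adjacent to that inhabitant. Hence no house is used twice. By (P2), exactly $m_j$ refugees of type~$j$ are housed. By (P1), an inhabitant $\alpha(u)$ with $u\in K$ has $\deg_H(u)\in B_u$ adjacent refugees. A private inhabitant $\varphi_i(u)$ has $\deg_{C_i}(u)\in B_u$ adjacent refugees. In both cases, $B_u$ is contained in the approval set. Every other inhabitant has no adjacent refugee and is not demanding.

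Next, let $\pi$ be a cheapest solution and $H=H_\pi$, so that $V(H)\subseteq I$. Call an anchoring \emph{correct} if it is the identity on~$K$. One of the initial calls has a correct anchoring. Among all calls with a correct anchoring, take one in which $K$ is largest. In this call, $\pi$ itself provides a copy of every edge set, which we call the \emph{original} copy. In particular, the call does not return in Step~1.

No listed copy has a private inhabitant $h\in V(H)\setminus K$. Otherwise, Step~4 with $u=h$ would make a call with a larger correct anchoring. Therefore, the original copy of each piece~$C$ is disjoint from all listed copies, and it is a candidate whenever we try to extend~$L_C$. It follows that $L_C$ is full and that none of its members costs more than the original copy.

Let $c(e)$ be the cost that $\pi$ pays for the edge~$e$. Since the family is balanced, one of its plans satisfies $\sum_e\mu(e)c(e)\leq\sum_e c(e)$, where both sums run over the outer edges. The copies chosen for this plan cost at most $\sum_e\mu(e)c(e)$. The copy from Step~1 costs at most as much as the original copy of the inner edges. So the record for this plan costs at most as much as~$\pi$.

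It remains to bound the running time. A pattern has at most $dm$ vertices, and its degrees sum to at most~$dm$. Hence there are $(dm)^{\Oh{dm}}$ patterns and initial anchorings. A call considers at most $m(m+1)$ pieces. It therefore uses \Cref{lem:copy} $(dm)^{\Oh{1}}$ times and makes $(dm)^{\Oh{1}}$ recursive calls. The depth of the recursion is at most~$dm$, which gives the claimed bound.
\end{proof}

As a first application, we settle the case without gaps.

\begin{theorem}\label{thm:intervals}
If the house degree is at most~$d$ and all approval sets are intervals, then \TRHshort can be solved in $(dm)^{\Oh{dm}}\cdot n^{\Oh{d}}$ time. In particular, for fixed~$d$, it is fixed-parameter tractable with respect to~$m$.
\end{theorem}
\begin{proof}
Let $\mathcal H$ consist of the patterns in which every $B_u$ is an interval. For $u\notin K$, the set~$B_u$ contains $0$ and $\deg_H(u)\geq1$, so it contains~$1$. Thus each outer edge is a piece on its own, of width at most $d-1$. The list of these pieces is a plan whose multiplicity vector is all-ones, and \Cref{thm:search} applies.
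\end{proof}

\section{Gaps of Length One}\label{sec:main}

We now turn to house degree two, where patterns are multigraphs, possibly with some edges that have fewer than two ends. Our goal is the following theorem. It puts no restriction on the approval sets of demanding inhabitants.

\begin{theorem}\label{thm:main}
Suppose that the house degree is at most two and that every approval set that contains~$0$ has gaps of length at most one. Then \TRHshort can be solved deterministically in
\[
  m^{\Oh{m}}\cdot n^{\Oh{\lambda\log(\lambda+1)}}
\]
time. In particular, \ARHshort can be solved in $m^{\Oh{m}}\cdot n^{\Oh{\log m\log\log m}}$ time on such instances.
\end{theorem}

We will show that the exchange from \Cref{ex:cube} is available in every piece of large width. It uses a cycle in two ways: one half of the cycle is removed from the piece, and the whole cycle is turned into new pieces. Each use imposes a condition on the cycle, and the next lemma provides cycles that meet both.

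\begin{lemma}\label{lem:cycles}
There is a constant~$c_0$ such that the following holds for every $t\geq1$. Let $Q$ be a graph with $\tw(Q)>c_0\,t\log(t+1)$, and let $T,U\subseteq V(Q)$. Then $Q$ has $t$ vertex-disjoint cycles such that, on each of them, the number of vertices of~$T$ is even and the number of vertices of~$U$ is divisible by three.
\end{lemma}
\begin{proof}
Obtain $Q'$ from~$Q$ by replacing each edge $xy$ with a path of length $\ell\in[12]$, where
\[
  \ell\equiv|\{x,y\}\cap T|\pmod 4\qquad\text{and}\qquad\ell\equiv|\{x,y\}\cap U|\pmod 3.
\]
Consider a cycle of~$Q$ with $a$ vertices in~$T$ and $b$ vertices in~$U$. The length of the corresponding cycle of~$Q'$ is congruent to $2a$ modulo~$4$ and to $2b$ modulo~$3$. It therefore suffices to find $t$ vertex-disjoint cycles of~$Q'$ whose lengths are divisible by~$12$.

Let $r\geq2$ be given by \Cref{thm:Thomassen} for $p=12$, and apply \Cref{thm:EP} to~$Q'$ and the $r\times r$ grid~$W$. In the second outcome, \Cref{thm:RS} gives $\tw(Q)\leq\tw(Q')\leq c_W\,t\log(t+1)+\Oh{1}$, which is impossible if $c_0$ is large enough. So $Q'$ has $t$ vertex-disjoint subgraphs of tree-width at least~$r$, and each of them contains a cycle as required.
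\end{proof}

For the rest of the proof of \Cref{thm:main}, let
\[
  t=\lfloor\lambda\rfloor+1\geq2\qquad\text{and}\qquad w=c_0\,t\log(t+1).
\]
Let $\mathcal H$ be the set of patterns in which every edge has at most two vertices and every set~$B_u$ that contains~$0$ has gaps of length at most one. Intersecting a set with an initial interval creates no new gap. Hence $\mathcal H$ contains the pattern of every solution.

\begin{lemma}\label{lem:split}
Let $H\in\mathcal H$, let $K$ be an anchor set, and consider a plan that has a piece of width greater than~$w$. Then its multiplicity vector is the average of the multiplicity vectors of two plans, each of which has more pieces.
\end{lemma}
\begin{proof}
Let $C$ be such a piece. Define two sets of vertices of~$Q_C$ by
\[
  T=\{u\mid\deg_C(u)-2\notin B_u\}\qquad\text{and}\qquad U=\{u\mid2\notin B_u\},
\]
and take the $t$ cycles of~$Q_C$ given by \Cref{lem:cycles}. For each edge of these cycles, choose one edge of~$C$ with the same two ends. This gives vertex-disjoint cycles $Y_1,\ldots,Y_t\subseteq C$. Since edges have at most two vertices, none of these cycles meets~$K$.

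Let $u$ be a vertex of one of the cycles. Then $B_u$ contains both $0$ and $\deg_C(u)\geq2$, and it has gaps of length at most one. By considering the predecessor of $\deg_C(u)$ and the successor of~$0$ in~$B_u$, we obtain
\begin{equation}\label{eq:gaps}
  u\in T\ \Longrightarrow\ \deg_C(u)-1\in B_u,
  \qquad\qquad
  u\in U\ \Longrightarrow\ 1\in B_u.
\end{equation}

We first observe that \emph{every $Y_i$ can be partitioned into pieces}. If $Y_i$ avoids~$U$, then all its vertices allow degree two, and $Y_i$ is itself a piece. Otherwise, $Y_i$ has at least three vertices in~$U$, and they cut it into paths with distinct ends. The ends allow degree one by~\eqref{eq:gaps}, and the internal vertices allow degree two. So each of these paths is a piece.

\textbf{Case 1. Some $Y_i$ avoids~$T$:} Then $C\setminus Y_i$ satisfies the degree condition of a piece, and it is non-empty because $t\geq2$. We replace $C$ with $C\setminus Y_i$ and the pieces that partition~$Y_i$. The multiplicity vector stays the same and the number of pieces grows. We take this plan twice.

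\textbf{Case 2. Every $Y_i$ meets~$T$:} The vertices of~$T$ cut $Y_i$ into a positive even number of paths. Assign these paths alternately to two sets $Z_i$ and~$Z_i'$, both of which are then non-empty. A vertex of~$Y_i$ that lies in~$T$ has one incident edge in each set. Any other vertex of~$Y_i$ has both its cycle edges in the same set. By~\eqref{eq:gaps} and the definition of~$T$, deleting either $Z_i$ or $Z_i'$ from~$C$ leaves every vertex of~$Y_i$ with an allowed degree. Since the cycles are vertex-disjoint, we can make such deletions on different cycles independently.

For $S\subseteq[t]$, write $Z_S=\bigcup_{i\in S}Z_i$ and $Z_S'=\bigcup_{i\in S}Z_i'$. Count the edges of each type in~$Z_S'$. The resulting vector takes at most $\prod_j(m_j+1)=2^\lambda<2^t$ values. Hence there are distinct sets $S_1,S_2\subseteq[t]$ such that $Z_{S_1}'$ and $Z_{S_2}'$ have the same number of edges of each type. After removing their common elements, we may assume that $S_1$ and~$S_2$ are disjoint. Both are non-empty, since at least one is and every $Z_i'$ is non-empty.

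The set
\[
  C_1=C\setminus(Z_{S_1}\cup Z_{S_2}')
\]
satisfies the degree condition and contains~$Z_{S_1}'$, so it is a piece. Replace $C$ with $C_1$ and with the pieces that partition the cycles $Y_i$, $i\in S_1$. The number of pieces grows, and the multiplicity vector changes by
\[
  \bigl(\one_{Z_{S_1}}+\one_{Z_{S_1}'}\bigr)-\bigl(\one_{Z_{S_1}}+\one_{Z_{S_2}'}\bigr)
  =\one_{Z_{S_1}'}-\one_{Z_{S_2}'}.
\]
This change is zero on the edges that meet~$K$, and it sums to zero over the edges of each type. So (P1) and (P2) still hold. Exchanging the roles of $S_1$ and~$S_2$ gives a second plan with the opposite change, which completes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
We verify the assumption of \Cref{thm:search} with $d=2$. Let $H\in\mathcal H$ and let $K$ be an anchor set. We build a binary tree of plans whose root is the trivial plan. A plan with a piece of width greater than~$w$ gets the two plans from \Cref{lem:split} as its children.

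The number of pieces increases along every branch and never exceeds~$m$. Hence the tree has at most $2^m$ leaves, and all pieces in the leaves have width at most~$w$. The multiplicity vector of each internal node is the average of those of its children, so the leaves form a balanced family. The vectors have at most $m$ coordinates. By Carath\'eodory's theorem, some subfamily of at most $m+1$ leaves is still balanced, and we can find it by Gaussian elimination in $2^{\Oh{m}}$ time.

At each node, we compute the widths by trying all elimination orders. We find the cycles by trying all maps from~$C$ to $[t]_0$, and we find $S_1$ and~$S_2$ by trying all pairs of subsets of~$[t]$. As $t\leq m+1$, the whole tree is built in $(2m)^{\Oh{m}}$ time. Since $w=\Oh{\lambda\log(\lambda+1)}$, the theorem follows from \Cref{thm:search}.
\end{proof}

By turning the vertices of a multigraph into inhabitants and its edges into houses, we obtain the result in the language of factors.

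\begin{corollary}
Let a loopless multigraph with integer edge costs be given, together with a set~$A_v$ with gaps of length at most one for each vertex~$v$. In $k^{\Oh{k}}\cdot n^{\Oh{\log k\log\log k}}$ time, we can find a cheapest set~$F$ of exactly $k$ edges with $\deg_F(v)\in A_v$ for all~$v$, or decide that there is none.
\end{corollary}

We next show that the dependence on~$\lambda$ is close to the best possible. Both reductions use the same gadget. A \emph{chain of length~$\ell$} between two inhabitants is a path between them that alternates between $\ell$ new houses and $\ell-1$ new inhabitants, each of whom approves $\{0,2\}$. A solution uses either all houses of a chain or none of them.

\begin{theorem}\label{thm:lower}
Let an instance of \CS with parameter~$k$ be given, together with type sizes $m_1,\ldots,m_q$ such that $\lambda\geq4k$. In time polynomial in~$m$ and in the size of the instance, we can construct a \TRHshort instance with these type sizes that has a solution if and only if the given instance has one. Its house degree is at most two, its costs are $0$ or~$\infty$, and its approval sets are $\{1\}$, $\{0,2\}$, and $\{0,2,3\}$.

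In particular, \ARHshort with house degree two and gaps of length at most one has no $f(m)\cdot n^{o(\log m)}$-time algorithm, unless \CS has an $f(k)\cdot n^{o(k)}$-time algorithm.
\end{theorem}
\begin{proof}
Let $P$ and $\Gamma$ be the given graphs. We partition $E(P)$ into possibly empty sets $E_1,\ldots,E_q$ of sizes $k_j\leq\max\{1,\lfloor\frac12\log(m_j+1)\rfloor\}$. This is possible because the bound on~$k_j$ is at least $\frac14\log(m_j+1)$.

We give each edge $e\in E_j$ a length~$\ell_e$. If $k_j=1$, the length is~$1$. If $k_j\geq2$, the lengths are $2^{k_j}+2^i$ for $i=0,\ldots,k_j-1$. Let $\Lambda_j$ be the sum of the lengths in~$E_j$. For $k_j\geq2$, we have $\Lambda_j=(k_j+1)2^{k_j}-1\leq4^{k_j}-1$. Thus $\Lambda_j\leq m_j$ in all cases. We claim that for non-negative integers~$x_e$,
\begin{equation}\label{eq:unique}
  \sum_{e\in E_j}x_e\ell_e=\Lambda_j\quad\Longrightarrow\quad x_e=1\text{ for all }e\in E_j.
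\end{equation}
This is clear for $k_j\leq1$, so let $k_j\geq2$. Since $\Lambda_j<(k_j+1)2^{k_j}$, we have $\sum_ex_e\leq k_j$. Reducing the equation modulo $2^{k_j}$, we get a sum of $\sum_ex_e$ powers of two whose last $k_j$ binary digits are all ones. A sum of $s$ powers of two has at most $s$ ones in binary, and fewer if a power is repeated. Hence $\sum_ex_e=k_j$ and no power is repeated, which proves~\eqref{eq:unique}.

Each vertex of~$\Gamma$ becomes an inhabitant who approves $\{0,2,3\}$. For every edge $e=ab\in E_j$, we replace each edge of~$\Gamma$ between $V_a$ and~$V_b$ with a chain of length~$\ell_e$. We also add $m_j-\Lambda_j$ houses, each adjacent to its own new inhabitant who approves~$\{1\}$. All houses created for~$j$ cost $0$ for type~$j$ and $\infty$ for the other types.

A solution of the \CS instance gives a housing: we use the chains of its $k$ edges and all additional houses. Conversely, every solution of the housing instance uses all additional houses. So the chains that it uses for type~$j$ have total length~$\Lambda_j$. By~\eqref{eq:unique}, it uses exactly one chain for each edge of~$P$. Hence exactly three used chains end in each class~$V_a$. No inhabitant in~$V_a$ approves~$1$, so all three end at the same vertex. These vertices solve the \CS instance.

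For the last statement, take $q=1$ and $m=2^{4k}-1$.
\end{proof}

\begin{remark}
The same construction shows, without any complexity assumption, that plans of smaller order of width than $\log m$ need not exist. Take a cubic expander with $k$ edges and subdivide its edges into paths of the lengths $2^k+2^i$. Let $B_u=\{0,2,3\}$ at the original vertices and $B_u=\{0,2\}$ at the new ones, and let $K=\emptyset$. By~\eqref{eq:unique}, the pieces of any plan partition the edges, and the edges at each vertex must stay together. So the trivial plan is the only plan, and its piece has width $\Omega(k)=\Omega(\log m)$.
\end{remark}

With larger approval sets, we can start from cliques and lose only a factor of $\log\log m$.

\begin{theorem}\label{thm:clique}
\ARHshort with house degree two and gaps of length at most one is \textsf{W[1]}-hard with respect to~$m$. It has no $f(m)\cdot n^{o(\log m/\log\log m)}$-time algorithm, unless \MCC has an $f(k)\cdot n^{o(k)}$-time algorithm.
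\end{theorem}
\begin{proof}
Let $\Gamma$ have classes $V_1,\ldots,V_k$. By adding classes that consist of one universal vertex, we may assume that $k\geq4$ is even. Put $b=k^2$ and $\ell_i=b^k+b^{i-1}$ for $i\in[k]$. Each vertex of~$\Gamma$ becomes an inhabitant who approves $\{0,2,\ldots,k-2\}\cup\{k-1\}$. Each edge between $V_i$ and~$V_j$ becomes a chain of length $\ell_i+\ell_j$. The number of refugees is
\[
  m=(k-1)\sum_{i\in[k]}\ell_i=k(k-1)\,b^k+\sum_{i\in[k]}(k-1)\,b^{i-1}.
\]

The chains of a multicolored clique form a solution. Conversely, consider a solution, and let $D_i$ be the number of used chains that end in~$V_i$. With $D=\sum_iD_i$, we have
\[
  m=\sum_{i\in[k]}D_i\ell_i=D\,b^k+\sum_{i\in[k]}D_i\,b^{i-1}.
\]
Since $m<(k(k-1)+1)\,b^k$, we get $D\leq k(k-1)<b$. Both displayed expressions are therefore the representation of~$m$ in base~$b$, and $D_i=k-1$ for all~$i$. This number is odd, so some vertex $v_i\in V_i$ is the end of an odd number of used chains. The only odd number that it approves is $k-1$. Hence all used chains that end in~$V_i$ end at~$v_i$. Each $v_i$ thus has $k-1$ distinct neighbors among $v_1,\ldots,v_k$, and these vertices form a clique.

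Finally, $m=k^{\Theta(k)}$, so $\log m/\log\log m=\Theta(k)$, and the constructed instance has size polynomial in~$m$ and in the size of~$\Gamma$.
\end{proof}

\section{Longer Gaps and Larger House Degree}\label{sec:linear}

\Cref{lem:split} uses both assumptions of \Cref{thm:main}. The bound on the gaps gives~\eqref{eq:gaps}, and the bound on the house degree ensures that a change along a cycle affects no inhabitant outside the cycle. We close the classification by showing that relaxing either assumption brings back the linear exponent.

\begin{theorem}\label{thm:linear}
Unless \CS has an $f(k)\cdot n^{o(k)}$-time algorithm, \ARHshort has no $f(m)\cdot n^{o(m)}$-time algorithm in either of the following cases:
\begin{enumerate}
\item the house degree is two, and the approval sets are $\{1\}$ and $\{0,3\}$;
\item the house degree is three, and the approval sets are $\{1\}$ and $\{0,2\}$.
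\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ and $\Gamma$ be an instance of \CS. In both cases, we give a polynomial-time reduction with $m=\Oh{k}$. For each edge $ab\in E(P)$, we create an inhabitant~$s_{ab}$ who approves~$\{1\}$.

In the first case, each vertex of~$\Gamma$ becomes an inhabitant who approves $\{0,3\}$. For each edge $uv$ of~$\Gamma$ with $u\in V_a$ and $v\in V_b$, we add an inhabitant~$z_{uv}$ who approves $\{0,3\}$. We also add three houses, which join $z_{uv}$ to~$u$, to~$v$, and to~$s_{ab}$, respectively. We set $m=3k$. A solution of the \CS instance gives a housing that uses the three houses of each of its edges. Conversely, the inhabitants $z_{uv}$ and~$s_{ab}$ force every solution to use the houses of exactly one edge of~$\Gamma$ for each edge of~$P$. Each class~$V_a$ is then adjacent to exactly three refugees, and all three must be adjacent to the same vertex. These vertices solve the \CS instance.

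In the second case, we create an inhabitant~$p_{u,b}$ who approves $\{0,2\}$ for each $u\in V_a$ and each neighbor~$b$ of~$a$ in~$P$. Each vertex~$u$ gets a house adjacent to its three inhabitants~$p_{u,b}$. Each edge $uv$ with $u\in V_a$ and $v\in V_b$ gets a house adjacent to $p_{u,b}$, $p_{v,a}$, and~$s_{ab}$. We set $m=k+|V(P)|$. A solution of the \CS instance gives a housing that uses the houses of its vertices and edges. Conversely, every solution uses exactly one edge house for each edge of~$P$, and hence exactly $|V(P)|$ vertex houses. If it uses the house of~$uv$, then $p_{u,b}$ and $p_{v,a}$ force it to use the houses of $u$ and~$v$. So it uses at least one, and therefore exactly one, vertex house in each class. The selected edges join these vertices, as required.
\end{proof}

\section{Conclusions}

We classified anonymous refugee housing with bounded house degree by the length of the gaps in the approval sets. Between the fixed-parameter tractable cases and the cases where brute force is conditionally optimal lies one case of a different kind. With two neighbors per house and gaps of length one, a nearly logarithmic exponent suffices, and a logarithmic one is conditionally necessary. When the refugees have preferences as well, the exponent is governed by~$\lambda$, the logarithm of the number of distinguishable groups of refugees.

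It is natural to ask whether the factor $\log\log m$ can be removed. It enters only through \Cref{thm:EP}, which is tight. A better bound would therefore need an exchange that does not rely on vertex-disjoint cycles.

The classical complexity of the middle case is also open. \Cref{thm:clique} excludes a polynomial-time algorithm unless $\textsf{FPT}=\textsf{W[1]}$, but it leaves room for a quasi-polynomial one. Our method needs spare copies of the pieces, and these are missing when the refugees fill a large part of the town.

Finally, the length of the gaps is a coarse measure. A finer classification would determine the exponent for each fixed family of approval sets. A first case that our results do not cover is the one in which every inhabitant approves $\{0,2,5\}$.

\end{document}
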